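# Orthogonal Gradients and Gaussian Elimination for Instance-Faster Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of minimizing a quadratic with gradients depends on the whole spectrum $\lambda_1\ge\dots\ge\lambda_d\ge\mu$ of its Hessian $A$. Liu, Zhao, Xu, Yue and Fang proved that $\tilde O(\min_k\{k+\sqrt{\lambda_k/\max\{\mu,\epsilon\}}\})$ gradient calls suffice. They also proved that the resulting rate under a bound on $\operatorname{tr}A^\alpha$ is optimal among randomized algorithms. For bounded trace, this rate is $\mu^{-1/3}$.

We give short proofs of both statements. For the upper bound, a dimension count shows that conjugate gradient obeys the descent lemma with constant $\lambda_k$ at all but $2(k-1)$ steps. Averaging the remaining iterates then gives acceleration in one line. For the lower bound, we complete one square per query. No eigenvector computation, polynomial approximation or estimate of small singular values is needed. The algorithm is deterministic, and the lower bound loses no logarithm.

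## 1 Introduction

Accelerated methods minimize an $L$-smooth, $\mu$-strongly convex function with $\tilde O(\sqrt{L/\mu})$ gradients. This count pays for the largest eigenvalue at every step, even when few eigenvalues are large. Liu et al. [LZX+23] measure spectral decay by the condition $\operatorname{tr}A^\alpha\le\tau^\alpha$. Their main result, Theorem 2 with the matching Theorem 3, identifies the gradient complexity of such quadratics, up to logarithms, as

$$
N(\mu)=\min\Big\{\sqrt{L/\mu},\ \ (\tau/\mu)^{\frac{\alpha}{1+2\alpha}},\ \ d\Big\}. \tag{1.1}
$$

Two steps account for most of the work in the existing proofs.

(i) *The large eigenvalues are removed by a construction.* Liu et al. extract approximate eigenvectors one at a time and control the accumulated error. The classical analysis of conjugate gradient builds a polynomial that vanishes at the large eigenvalues and is small on the others.

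(ii) *Hardness is imported from another problem.* A solver is converted into an eigenvalue estimator, which is then ruled out using limit laws for the smallest eigenvalues of a random matrix.

### 1.1 What We Do

We address two questions.

(A) *Can large eigenvalues be handled without locating or cancelling them?*

(B) *Can the progress of an arbitrary algorithm be bounded directly?*

For (A), we count the steps that large eigenvalues can spoil, and find at most two per eigenvalue. The other steps behave as if the objective were $\lambda_k$-smooth. Their gradients are orthogonal, so their average is short, and this forces the optimality gap to shrink.

For (B), we use a Gaussian matrix with one more column than rows. Eliminating the first queried variable leaves the same problem in one dimension less. Induction then bounds the decrease in the objective that any algorithm can achieve. The kernel of the matrix offers a much larger decrease.

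| Bound | Proof | Ingredients |
|---|---|---|
| Upper | [LZX+23] | Shift-and-invert, inexact deflation, a spectral potential, three solvers |
| Upper | [AL86] | Polynomial description of the iterates, a factor cancelling the outliers, Chebyshev polynomials and their growth |
| Upper | Here | One dimension count, Pythagoras' theorem |
| Lower | [BHSW20, LZX+23] | Wishart conditioning, hard-edge limit laws, an inexact shift-and-invert reduction |
| Lower | Here | One elimination step, Markov's inequality, the expected norm of a Gaussian matrix |

Section 4 states the results and Section 6 proves them. The further applications in [LZX+23], to non-quadratic objectives and empirical risk minimization, are not treated.

## 2 Previous Work

**Part I: Conjugate Gradient with Outlying Eigenvalues.** The algorithm we analyze is that of Hestenes and Stiefel [HS52]. Its rate $k+\sqrt{\lambda_k/\mu}\,\log(1/\epsilon)$ is classical [Jen77, AL86], and Spielman and Woo [SW09] derived a cube-root rate from a trace bound. This is the shortest earlier route to the upper bound that we know. It is brief once the polynomial tools are granted, and its constants are better than ours. Our proof dispenses with those tools.

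**Part II: Analyses without Polynomials.** The idea of obtaining acceleration by summing orthogonal gradients until the gap halves is due to Nemirovski and Yudin [NY83]; see also [Che26]. Other polynomial-free analyses appear in [KV16, DO19]. These arguments give rates in terms of $\lambda_1$. We add Theorem 1, which replaces $\lambda_1$ by any $\lambda_k$. Its proof exploits the familiar tridiagonal structure of the method and is related to the interlacing of Ritz values.

**Part III: Randomized Lower Bounds.** We take from Braverman, Hazan, Simchowitz and Woodworth [BHSW20] the idea that a query to a Wishart matrix leaves a smaller Wishart matrix hidden. It rests on Bartlett's decomposition. Singular Wishart matrices, also with a ridge added, appear in [ZWZ+26, WZZ+26]. The latter bounds an algorithm's overlap with the kernel, and links the kernel to a linear system through a least singular value estimate. Deift and Trogdon [DT21] use chi variables to analyze conjugate gradient itself on Wishart matrices. Our addition is Lemma 4, which bounds the objective value for every adaptive algorithm.

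The sharp bound $\Omega(\sqrt{L/\mu}\log(1/\epsilon))$ in unrestricted dimension is proved in [DEM26], and Shamir [Sha26] gives a short proof. Against $T$ queries, those instances have dimension of order $T^2$ or more. They do not give (1.1), which requires hard instances of dimension $O(T)$.

## 3 Notations

**Matrices:** The eigenvalues of a symmetric $A\in\mathbb R^{d\times d}$ are $\lambda_1\ge\dots\ge\lambda_d$. We write $\|x\|_A^2=x^\top Ax$, and $\|\cdot\|$ is the Euclidean or operator norm. Also $[d]=\{1,\dots,d\}$.

**Optimization:** A minimizer of $f$ is denoted $x^*$, and $f^*=f(x^*)$. An $\epsilon$-minimizer is a point with $f(x)-f^*\le\epsilon$. The queries and output of an algorithm are measurable functions of earlier replies and an independent random seed. Arithmetic is exact, and only gradient calls are counted.

**Gaussians:** A standard Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. Besides rotation invariance, we use two textbook facts.

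- If $\chi^2$ is chi-square with $r\ge3$ degrees of freedom, then $\mathbb E\chi^{-2}=1/(r-2)$.
- A standard Gaussian $r\times n$ matrix satisfies $\mathbb E\|G\|\le\sqrt r+\sqrt n$ [Ver12, Theorem 5.32].

## 4 Quadratic Optimization Problems

Throughout, the objective is

$$
f(x)=\tfrac12x^\top Ax+b^\top x,\qquad x\in\mathbb R^d.
$$

### 4.1 Upper Bound

For $A\succ0$, define the conjugate gradient iterates from a starting point $x_0$ by

$$
g_t=\nabla f(x_t),\qquad V_t=\operatorname{span}\{g_0,\dots,g_{t-1}\},\qquad x_t=\operatorname*{argmin}_{x\in x_0+V_t}f(x). \tag{4.1}
$$

The gaps $\Delta_t=f(x_t)-f^*$ are nonincreasing.

Each step costs one call, because $Ag_t=\nabla f(x_0+g_t)-g_0$. Indeed, $g_0,Ag_0,\dots,Ag_{t-1}$ determine both $f-f(x_0)$ and $\nabla f$ on $x_0+V_t$. Thus $t+1$ calls produce $x_t$ and $g_t$.

The following statement takes the place of the eigen extractor of [LZX+23].

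> **Theorem 1 (Descent at the $k$-th Eigenvalue).** Let $A\succ0$ and $k\in[d]$. With at most $2(k-1)$ exceptions, every $t\ge0$ satisfies
> $$\|g_t\|^2\le2\lambda_k(\Delta_t-\Delta_{t+1}). \tag{4.2}$$

The iterates do not depend on $k$, so a single run benefits from the best choice of $k$.

> **Theorem 2 (Gradient Complexity).** Let $A\succeq\mu I$ with $\mu\ge0$, and suppose $f$ has a minimizer within distance $R>0$ of $x_0$. For $\epsilon>0$, put
> $$\nu=\max\{\mu,\epsilon/R^2\},\qquad \ell=\Big\lceil\log_2\Big(2+2\Big(1+\frac{\lambda_1}{\nu}\Big)\frac{f(x_0)-f^*}{\epsilon}\Big)\Big\rceil.$$
> A deterministic algorithm, given only $x_0,\mu,R,\epsilon$, stops with an $\epsilon$-minimizer after at most
> $$\min\Big\{d+1,\ \ \min_{k\in[d]}\Big(2k+\ell\,\big\lceil\sqrt{2+2\lambda_k/\nu}\,\big\rceil\Big)\Big\} \tag{4.3}$$
> gradient calls. If $\lambda_1\le L$ and $\operatorname{tr}A^\alpha\le\tau^\alpha$ for some $\alpha,\tau>0$, this number is $O(\ell\,(1+N(\nu)))$.

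**Remark.** With the normalization $L=R=1$, implicit in [LZX+23], this is their Theorem 2. Its cases a–c are the three terms of $N(\nu)$. The algorithm does not need to know $k$, $\alpha$, $\tau$ or $L$.

### 4.2 Lower Bound

> **Theorem 3 (Lower Bound).** For every $C>0$ and $\delta\in(0,1)$ there is $c=c(C,\delta)>0$ with the following property. Let $\alpha>0$, $0<\mu\le L\le\infty$, $\tau^\alpha\ge d\mu^\alpha$ and $x_0\in\mathbb R^d$. Suppose a randomized algorithm makes at most $T$ gradient calls, and its output satisfies
> $$\|\hat x-x^*\|_A^2\le C\mu\|x_0-x^*\|^2 \tag{4.4}$$
> with probability at least $\delta$, for every $b$ and every $A$ with
> $$\lambda_d=\mu,\qquad\lambda_1\le L,\qquad\operatorname{tr}A^\alpha\le2\tau^\alpha. \tag{4.5}$$
> Then $T\ge c\,N(\mu)-2$.

**Remark.** This contains Theorem 3 of [LZX+23], for any choice of its constants $C,\delta$ and without logarithmic losses. The factor $2$ is allowed by their hypothesis $\operatorname{tr}A^\alpha\lesssim\tau^\alpha$. Their proof also assumes the feasibility condition $\tau^\alpha\ge d\mu^\alpha$.

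To recover their three cases, put $q=(\tau/\mu)^{\alpha/(1+2\alpha)}$ and take $L=\infty$, since their statement does not bound $\lambda_1$. Then $N(\mu)=\min\{q,d\}$, which gives the second and third cases. In the first case, $\mu^{-1/2}\le\tau^\alpha$ is equivalent to $\mu^{-1/2}\le q$, so $N(\mu)\ge\min\{\mu^{-1/2},d\}$, even with $L=1$. The cap at $d$ is necessary by (4.3). It is inactive when $\tau^\alpha\le d$, which is the relevant range for $A\preceq I$.

## 5 Conclusion

Both halves of the complexity bound (1.1) follow from minimizing a quadratic over a growing subspace. For conjugate gradient, each large eigenvalue spoils at most two steps. For an arbitrary algorithm on a Gaussian instance, each query eliminates one variable and gains little.

The proofs also show that $\Theta(N(\mu))$ calls are necessary and sufficient to reduce the gap by a factor of four on the class (4.5), once $N(\mu)$ exceeds a constant. They do not determine the sharp dependence on $\log(1/\epsilon)$ at high accuracy.

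## 6 Details of Quadratic Optimization Problems

### 6.1 Proof of Theorem 1

Optimality in (4.1) gives $g_t\perp V_t$, so the gradients are pairwise orthogonal. Let $p_t=x_t-x_{t+1}\in V_{t+1}$. Then $Ap_t=g_t-g_{t+1}$, and expanding $f$ at $x_{t+1}$ gives $p_t^\top Ap_t=2(\Delta_t-\Delta_{t+1})$.

The matrix $M=A^2-\lambda_kA$ has at most $k-1$ positive eigenvalues. If (4.2) fails at $t$, then

$$
p_t^\top Mp_t=\|g_t\|^2+\|g_{t+1}\|^2-2\lambda_k(\Delta_t-\Delta_{t+1})>0.
$$

If $t\ge s+2$, then

$$
p_s^\top Mp_t=\langle g_s-g_{s+1}-\lambda_kp_s,\ g_t-g_{t+1}\rangle=0,
$$

because the first vector lies in $V_t$.

Hence the vectors $p_t$ at failing even indices are linearly independent and span a subspace on which $M$ is positive definite. There are at most $k-1$ of them. The same holds for odd indices. ∎

### 6.2 Proof of Theorem 2

Suppose first that $\nu=\mu$. Then $A\succeq\mu I\succ0$, and for every $x$,

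$$
f(x)-f^*=\tfrac12\nabla f(x)^\top A^{-1}\nabla f(x)\le\frac{\|\nabla f(x)\|^2}{2\mu}. \tag{6.1}
$$

**Halving the gap.** Fix $k$ and let $m=\lceil\sqrt{2\lambda_k/\mu}\,\rceil$. Call an index *regular* if it satisfies (4.2), and split the regular indices, in order, into blocks of size $m$.

Let $S$ be a block with first index $s$ and last index $u$. The average $\bar x=\frac1m\sum_{t\in S}x_t$ lies in $x_0+V_u$ and has gradient $\frac1m\sum_{t\in S}g_t$. By (6.1), orthogonality and (4.2),

$$
\Delta_u\le f(\bar x)-f^*\le\frac1{2\mu m^2}\sum_{t\in S}\|g_t\|^2\le\frac{\lambda_k}{\mu m^2}\,\Delta_s\le\frac{\Delta_s}2 .
$$

So every block halves the gap.

**Stopping.** Stop at the first $t$ with $\|g_t\|^2\le2\mu\epsilon$. By (6.1), $x_t$ is then an $\epsilon$-minimizer.

By Theorem 1, the first regular index $t$ after $\ell$ blocks satisfies $t\le2(k-1)+\ell m$. At that index,

$$
\|g_t\|^2\le2\lambda_k\Delta_t\le2\lambda_k2^{-\ell}\Delta_0\le2\mu\epsilon,
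$$

since $2^\ell\ge\lambda_k\Delta_0/(\mu\epsilon)$. The method also stops by step $d$, because one of the orthogonal vectors $g_0,\dots,g_d$ is zero. This proves (4.3) when $\nu=\mu$.

**Small $\mu$.** If $\nu=\epsilon/R^2>\mu$, run the same method on $F(x)=f(x)+\frac\nu2\|x-x_0\|^2$, with $(\nu,\epsilon/2)$ in place of $(\mu,\epsilon)$. Since $f\le F$ and $\min F\le f^*+\epsilon/2$, the output is an $\epsilon$-minimizer of $f$.

The Hessian of $F$ has eigenvalues $\lambda_i+\nu$, and its initial gap is at most $f(x_0)-f^*$. The argument above therefore applies with $m=\lceil\sqrt{2+2\lambda_k/\nu}\,\rceil$ and the stated $\ell$. This proves (4.3) in general.

**The three regimes.** The choice $k=1$ gives the first term of $N(\nu)$, and the bound $d+1$ gives the third. Let $q=(\tau/\nu)^{\alpha/(1+2\alpha)}$ be the second term, which matters only if $q\le d$. Take $k=\lceil q\rceil$. From $k\lambda_k^\alpha\le\tau^\alpha$ we get

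$$
\lambda_k/\nu\le(\tau/\nu)\,q^{-1/\alpha}=q^2,
$$

so (4.3) is $O(\ell(1+q))$. ∎

### 6.3 Lower Bound for Quadratic Functions

**Lemma 4 (Gain from $t$ Queries).** *Let $0\le t\le n-3$, fix $w\in\mathbb R^n$, and let $G$ be a standard Gaussian $(n-1)\times n$ matrix. Suppose a deterministic procedure chooses $v_1,\dots,v_t\in\mathbb R^n$, each as a function of the earlier replies $G^\top Gv_i$. Put*

$$
\Phi=\sup\big\{2w^\top x-\|Gx\|^2:\ x\in\operatorname{span}\{v_1,\dots,v_t\}\big\}\ \ge0.
$$

*Then $\mathbb E\Phi\le a_{n,t}\|w\|^2$, where*

$$
1+2a_{n,t}=\frac{(n-1)(n-2)}{(n-t-1)(n-t-2)}.
$$

*Proof.* We use induction on $t$. For $t=0$, $\Phi=0$.

Let $t\ge1$. Since $v_1$ is deterministic, rotation invariance lets us assume that it is a multiple of $e_1$. Multiply $G$ on the left by an orthogonal matrix that depends only on the first column and maps that column to the positive first axis. This leaves $G^\top G$ unchanged. The other columns remain standard Gaussian and independent of the first. We may thus assume

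$$
G=\begin{pmatrix}\chi&h^\top\\0&H\end{pmatrix},
$$

where $\chi,h,H$ are independent, $\chi^2$ is chi-square with $n-1$ degrees of freedom, and $h\in\mathbb R^{n-1}$ and $H\in\mathbb R^{(n-2)\times(n-1)}$ are standard Gaussian.

Condition on $(\chi,h)$. For $x=(s,y)\in\mathbb R\times\mathbb R^{n-1}$,

$$
G^\top Gx=(\chi s+h^\top y)\,(\chi,h)+(0,H^\top Hy).
$$

So the first reply is now fixed, and the reply to $v_i=(s_i,y_i)$ can be computed from $H^\top Hy_i$. Therefore $y_2,\dots,y_t$ are chosen by a deterministic procedure of the same kind for $H$.

Write $w=(\beta,u)$ and $w'=u-(\beta/\chi)h$. Completing the square gives

$$
2w^\top x-\|Gx\|^2=\frac{\beta^2}{\chi^2}-\Big(\chi s+h^\top y-\frac\beta\chi\Big)^2+\big(2w'^\top y-\|Hy\|^2\big).
$$

If $x\in\operatorname{span}\{v_1,\dots,v_t\}$, then $y\in\operatorname{span}\{y_2,\dots,y_t\}$. Drop the negative square and apply the induction hypothesis to $H$ and $w'$:

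$$
\mathbb E[\Phi\mid\chi,h]\le\frac{\beta^2}{\chi^2}+a_{n-1,t-1}\|w'\|^2.
$$

Now $\mathbb E\chi^{-2}=\frac1{n-3}$ and $\mathbb E\|w'\|^2=\|u\|^2+\frac{n-1}{n-3}\beta^2\le\frac{n-1}{n-3}\|w\|^2$. Hence

$$
\mathbb E\Phi\le\frac{1+(n-1)a_{n-1,t-1}}{n-3}\,\|w\|^2=a_{n,t}\|w\|^2.
$$

The last equality is the identity $1+2a_{n,t}=\frac{n-1}{n-3}(1+2a_{n-1,t-1})$. ∎

**Proof of Theorem 3.** By translation, assume $x_0=0$. Set

$$
n=2T+4,\qquad\gamma=\frac{\delta^3}{192},\qquad\sigma=(2C+1)\mu,\qquad\eta=\frac{\sigma n}\gamma,\qquad K=\sqrt{\frac{65(2C+1)}\gamma}.
$$

Write $N=N(\mu)$. We show that $Kn>N$, which gives the theorem with $c=1/(2K)$. Suppose instead that $Kn\le N$. In particular, $n<N\le d$.

**The instance.** Draw independent standard Gaussians $G\in\mathbb R^{(n-1)\times n}$ and $w\in\mathbb R^n$, and let

$$
A=\begin{pmatrix}\sigma I_n+\eta\,G^\top G&0\\0&\mu I_{d-n}\end{pmatrix},\qquad b=-\begin{pmatrix}\eta w\\0\end{pmatrix}.
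$$

Then $\lambda_d=\mu$. By Markov's inequality, $\|G\|\le8\sqrt n$ with probability at least $3/4$. On that event, the definition of $N$ gives

$$
\lambda_1\le\sigma+64\eta n\le K^2n^2\mu\le N^2\mu\le L,\qquad
\operatorname{tr}A^\alpha\le N(N^2\mu)^\alpha+d\mu^\alpha\le2\tau^\alpha.
$$

So $A$ satisfies (4.5) with probability at least $3/4$, and (4.4) holds with overall probability at least $3\delta/4$.

**The algorithm gains little.** For $x=(y,y')\in\mathbb R^n\times\mathbb R^{d-n}$,

$$
-\frac2\eta f(x)=2w^\top y-\|Gy\|^2-\frac\gamma n\|y\|^2-\frac\mu\eta\|y'\|^2. \tag{6.2}
$$

Condition on $w$ and the random seed. A gradient call at $(y,y')$ can be answered from $G^\top Gy$. Thus the $y$-parts of the $T$ queries (padded with zeros if there are fewer) and of the output form a procedure as in Lemma 4, with $t=T+1$.

Since $n=2t+2$, we have $t\le n-3$ and $1+2a_{n,t}=2(2t+1)/(t+1)<4$. Using (6.2) and averaging over $w$ and the seed,

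$$
-\frac2\eta f(\hat x)\le\Phi,\qquad\mathbb E\Phi\le\frac32\,\mathbb E\|w\|^2=\frac{3n}2.
$$

Hence $\Phi\le6n/\delta$, except with probability at most $\delta/4$.

**The kernel offers more.** Choose a unit vector $z\in\ker G$ as a function of $G$. Then $\xi=w^\top z$ is standard normal, so $|\xi|\ge\delta/4$, except with probability at most $\delta/4$. In that case, substituting $y=(n\xi/\gamma)z$ and $y'=0$ in (6.2) gives

$$
-\frac2\eta f^*\ge\frac{n\xi^2}\gamma\ge\frac{12n}\delta.
$$

With probability at least $1-\delta/2$, both estimates hold. Then $f(\hat x)-f^*\ge\frac12(f(0)-f^*)>0$. The minimizer $x^*$ is therefore nonzero, and it is supported on the first $n$ coordinates, so

$$
\|\hat x-x^*\|_A^2\ge\tfrac12\|x^*\|_A^2\ge\tfrac\sigma2\|x^*\|^2>C\mu\|x^*\|^2.
$$

Thus (4.4) holds with probability at most $\delta/2$. This contradicts the lower bound $3\delta/4$ obtained above. ∎
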